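# The remainder term in L₁ bin width selection for multivariate histograms

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye and Lugosi (2004) select the bin widths of a histogram on $[0,1]^d$ so that the expected $L_1$ error is at most a constant $C>3$ times that of the best widths, plus a remainder of order $\sqrt{kd\log n/n}$. Here $k$ is the number of parameters per co-ordinate. We ask how far this remainder can be reduced. For their variable widths, with $k\ge2$ suitably constructed basis functions, $d$ large in terms of $C$, and $n\ge (kd)^4$, no density estimate improves its order. For the same basis, every remainder $o(\sqrt{\log n/n})$ fails infinitely often at a single density. For regular histograms, with $C\ge16$ fixed and $n$ at least a large power of $2d$, the best remainder is of order $\sqrt{\log(2d)\log\log(16d)/n}$, and a new selection rule attains it.

KEYWORDS AND PHRASES. Density estimation, histogram, variable bin width, oracle inequality, minimax lower bound.

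MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07.

## §1. Introduction

Let $X_1,\ldots,X_n$ be independent observations with unknown density $f$ and distribution $\mu$ on $\mathbf R^d$. Cut each axis into bins, and call a product of bins a cell. The histogram estimate spreads the empirical mass of each cell uniformly over that cell.

Devroye and Lugosi (2004) consider two families of histograms. In the *regular* family, axis $j$ is cut at the multiples of $h_j$. In the *variable* family, functions $\phi_1,\ldots,\phi_k\ge1$ are given, and the $\rho$-th bin to the right of the origin on axis $j$ has length
$$\sum_{\ell=1}^k a_{j,\ell}\,\phi_\ell(\rho).$$
With their cut-off, the parameter sets are $\Theta_n^{\rm reg}=\{h: h_j\ge n^{-2}\}$ and $\Theta_n^{\rm var}=\{a:a_{j,\ell}>n^{-2}\}$.

Write $\|\cdot\|$ for the $L_1$ norm and $f_{n,\theta}$ for the histogram with parameter $\theta$. Put
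$$R_n(f,\theta)=\mathbf E\|f_{n,\theta}-f\|,\qquad R_n(f,\Theta)=\inf_{\theta\in\Theta}R_n(f,\theta).$$
The smallest remainder that can accompany the factor $C$ is
$$D_n(C,\Theta)=\inf_{g_n}\sup_f\big(\mathbf E\|g_n-f\|-C\,R_n(f,\Theta)\big),$$
where $g_n$ ranges over all density estimates and $f$ over all densities on $[0,1]^d$. By Theorem 2 and §6 of Devroye and Lugosi (2004), for each $C>3$,
$$D_n(C,\Theta_n^{\rm reg})\le c_C\sqrt{\frac{d\log n}{n}},\qquad D_n(C,\Theta_n^{\rm var})\le c_C\sqrt{\frac{kd\log n}{n}},\tag{1}$$
whatever the $\phi_\ell$. (The last step of their Lemma 4 requires counting sign patterns of polynomials of degree $d$ in $2kd$ variables. The theorem of Warren (1968) does this and gives the stated order.) The rate $\sqrt{\log n/n}$ is also built into their definition of $L_1$-optimality.

We show that the second bound in (1) cannot be improved. For $k\ge2$ and $d\ge\exp(10^4C^2)$, we construct functions $\phi_\ell$, independent of $n$, for which it has the right order in $k$, $d$ and $n$ whenever $n\ge(kd)^4$ (Theorem 1). For these functions, $\sqrt{\log n/n}$ cannot be replaced by a smaller order even if the inequality is only required from some $n_0(f)$ on (Theorem 2).

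The first bound in (1) behaves quite differently. Put
$$V_d=\log(2d)\,\log\log(16d).$$
For fixed $C\ge16$, all $d$, and all $n\ge 64C^2$ with $14d\log n\le n^{1/100}$, we prove that $D_n(C,\Theta_n^{\rm reg})$ is of exact order $\sqrt{V_d/n}$ (Theorem 5). Thus the logarithm of $n$ disappears, and the dependence on $d$ becomes logarithmic. The reason is a rigidity property: two regular histograms with few effective cells that are very close in $L_1$ have nearly equal widths in all but a few co-ordinates, and nearly commensurable widths in the rest. We do not determine the order for $3<C<16$, and we have not optimized any constants.

The combinatorial method goes back to Yatracos (1985) and is developed in Devroye and Lugosi (2001). For the leading factor with general candidate densities, see Mahalanabis and Štefankovič (2008) and Bousquet, Kane and Moran (2019). For a family of kernel estimates that cannot be tuned, see Devroye and Lugosi (2000). For histograms on a given number of arbitrary rectangles, see Diakonikolas, Li and Schmidt (2018). Logarithm-free bounds are known for Yatracos classes of fixed VC dimension (Devroye and Lugosi, 2001; Baraud, 2021), but the dimension bounds behind (1) grow like $\log n$. We know of no earlier improvement of (1) with a dimension-free factor, and of no matching lower bound. The usual minimax lower bounds for histograms do not supply one, since $R_n$ already pays for estimating the mass of every cell. The lower bound in Theorem 3(ii) is the parity argument known for junta distributions; see Aliakbarpour, Blais and Rubinfeld (2016), Chen, Jayaram, Levi and Waingarten (2021), and Beretta (2025). What is new in the regular case is that, in the stated range, nothing is harder than this example.

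Throughout, $c$ denotes a positive absolute constant whose value may change, $|A|$ is Lebesgue measure, and $g(A)=\int_Ag$.

## §2. The information bound

We use Fano's inequality in the following standard form (see Duchi and Wainwright, 2013).

**Lemma 1.** *Let $f_0$ and finitely many $f_\sigma$ be densities with $\int(f_\sigma-f_0)^2/f_0\le\chi$. Suppose that each closed $L_1$ ball of radius $\delta$ contains at most a fraction $\beta<1$ of the $f_\sigma$. If $\sigma$ is uniform and the data are drawn from $f_\sigma$, then every estimate satisfies*
$$\mathbf P\{\|g_n-f_\sigma\|\le\delta\}\le\frac{n\chi+\log2}{\log(1/\beta)}.$$

PROOF. Call this probability $p$. If the data are instead drawn from $f_0$, independently of $\sigma$, the event has probability at most $\beta$. The Kullback–Leibler divergence between the two joint laws is at most $n\chi$. By data processing it is at least $p\log(1/\beta)-\log2$. □

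We also note a consequence of the Cauchy–Schwarz inequality. If $f$ is constant on each of $M$ cells of total mass $w$, these cells contribute to $R_n(f,\theta)$ at most
$$\sum_A\sqrt{\mu(A)/n}\le\sqrt{Mw/n}.\tag{2}$$

## §3. Variable bandwidths

The idea of the construction is to write many partitions side by side on a tape, and to let one parameter slide the tape past a fixed window. Each sliding parameter then carries a number of bits proportional to $\log n$.

**Lemma 2.** *Let $k\ge2$ and $d\ge64$. There are functions $\phi_1,\ldots,\phi_k\ge1$ and disjoint subintervals of $(0,1]$, called slots, with the following properties. The slots are arranged in levels $i=1,2,\ldots$, and level $i$ consists of $(k-1)i$ rows of $d$ slots. If one slot is marked in each row of level $i$, there are $a_1,\ldots,a_k>1/(2k^3d^{3i})$ such that, for the widths $\sum_\ell a_\ell\phi_\ell(\rho)$:*

*(a) each unmarked slot of level $i$ is a bin;*

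*(b) each marked slot, and each slot of a lower level, is the union of two equal bins.*

PROOF. Put
$$\alpha_i=k^{-2}d^{-3i},\qquad u_i=\frac{2^{-i}}{8k},\qquad\omega_i=\frac{u_i}{2kd^i}.$$
Starting at the left end of $(1-2^{-i},1-2^{-i-1}]$, lay down consecutive segments $(s_{i,\ell},s_{i,\ell}+4u_i]$, $1\le\ell\le k-1$. In segment $\ell$, the *window* is the interval of length $\omega_i$ starting at $s_{i,\ell}+u_i+u_i/k$. Cut it into $id$ equal slots, grouped in $i$ rows. A window can be marked in $d^i$ ways, which we number $0,\ldots,d^i-1$.

Let $x_1=0$, and $x_i=\alpha_i/\alpha_{i-1}=d^{-3}$ for $i\ge2$. We define a partition $\Pi_i$ of $(x_i,1]$. Cut at the endpoints and midpoints of all slots of lower levels, and at the endpoints of the segments of level $i$. Then divide each of these segments into a *left buffer* of length $u_i$, a *tape* of length $d^i\omega_i=u_i/(2k)$, and a *right buffer*. The tape consists of frames $0,\ldots,d^i-1$ of length $\omega_i$. Frame $m$ is cut like a window in which the slots of marking $m$ have been halved. The shortest interval of $\Pi_i$ has length
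$$\frac{\omega_i}{2id}=\frac1{32k^2\,i\,2^i\,d^{i+1}}\ge\alpha_i .$$

List the intervals of $\Pi_1$ from left to right, then those of $\Pi_2$, and so on. If the $\rho$-th interval is $F\in\Pi_i$, set
$$\alpha_i\,\phi_\ell(\rho)=\begin{cases}|F|+u_i&\text{if $F$ is the left buffer of segment $\ell$,}\\ |F|-u_i&\text{if $F$ is the right buffer of segment $\ell$,}\\ |F|&\text{otherwise.}\end{cases}$$
For $\ell=k$ only the last case occurs. All values of $\phi_\ell$ are at least $1$.

Suppose that window $\ell$ of level $i$ has marking $m_\ell$. Take
$$a_\ell=\alpha_i\Big(\frac1k-\frac{m_\ell}{2kd^i}\Big)\quad(\ell<k),\qquad a_k=\alpha_i-\sum_{\ell<k}a_\ell .$$
Each exceeds $\alpha_i/(2k)$. The buffer corrections cancel in pairs, so the bins coming from $\Pi_1,\ldots,\Pi_{i-1}$ have total length $\alpha_i\sum_{i'<i}(1-x_{i'})/\alpha_{i'}=x_i$. The next bins reproduce $\Pi_i$, except that tape $\ell$ is shifted to the right by
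$$u_ia_\ell/\alpha_i=u_i/k-m_\ell\omega_i.$$
This puts frame $m_\ell$ exactly on the window. □

In this section and the next, $\Theta_n^{\rm var}$ refers to these functions. The parameters in Lemma 2 exceed $n^{-2}$ as soon as $n\ge k^2d^{2i}$.

Level $i$ has $K_i=(k-1)id$ slots. An *assignment* $\sigma$ maps them to $\{1,\ldots,d\}$, bijectively on each row. Let $r_I$ equal $1$ on the left half of an interval $I$ and $-1$ on its right half. For $0\le\epsilon\le1$, define the density
$$f_{\sigma,\epsilon}(x)=\frac1{K_i}\sum_{I\text{ of level }i}\frac{1_{I^d}(x)}{|I|^d}\big(1+\epsilon\,r_I(x_{\sigma(I)})\big).$$
Apply Lemma 2 on each axis $j$, marking the slots with $\sigma(I)=j$, and call the resulting parameter $\theta_\sigma$. Each cube $I^d$ of level $i$ then consists of just two cells, and $f_{\sigma,\epsilon}$ is constant on both. The statistician, however, must find out in which of the $d$ directions each cube is cut.

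**Lemma 3.** *Let $d\ge1000$ and $0<w\le1$, and let $f^\circ$ be a density that vanishes on the cubes of level $i$. Put $t=\sqrt{wK_i\log d/n}$ and $\epsilon=t/(4w)$, and assume $\epsilon\le1$. If $\sigma$ is a uniform assignment and the data have density $f=(1-w)f^\circ+wf_{\sigma,\epsilon}$, then every estimate satisfies*
$$\mathbf P\{\|g_n-f\|>t/16\}\ge1/2 .$$

PROOF. Write $K=K_i$. If two assignments differ on $q$ slots, their densities are at distance $w\epsilon q/K$. Two densities in one ball of radius $t/16=w\epsilon/4$ therefore have $q\le K/2$, and the ball contains at most $2^Kd^{K/2}$ of them. There are $(d!)^{K/d}\ge(d/e)^K$ assignments, so we may take
$$\beta=d^{-K/4}\ge(2e/\sqrt d)^K.$$
Let $f_0$ be the density with $\epsilon$ replaced by $0$. Then $n\chi=nw\epsilon^2=K\log d/16$, and the bound in Lemma 1 is at most $1/2$. □

**Theorem 1.** *Let $k\ge2$ and $1\le C\le\sqrt{\log d}/100$. For the functions of Lemma 2 and all $n\ge(kd)^4$,*
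$$D_n(C,\Theta_n^{\rm var})\ge\frac1{256}\sqrt{\frac{kd\log n}{n}}.$$

PROOF. Take $i=\lfloor\log n/(4\log d)\rfloor\ge1$. Then $n\ge k^2d^{2i}$ and $kd\log n/16\le K_i\log d\le n$. By Lemma 3 with $w=1$, every estimate has expected error at least $t/32$ at some $f_{\sigma,\epsilon}$. By (2),
$$C\,R_n(f_{\sigma,\epsilon},\theta_\sigma)\le C\sqrt{2K_i/n}\le t/64 .$$
Hence $D_n\ge t/64$. □

## §4. A single density

The bad density in Theorem 1 depends on $n$, whereas $L_1$-optimality concerns each fixed $f$ as $n\to\infty$. We close this gap by superposing levels, in the manner of the slow convergence theorems of Devroye (1983) and Birgé (1986).

**Theorem 2.** *Let $k,d,C$ and the $\phi_\ell$ be as in Theorem 1. For every sequence of estimates $g_n$ and every nonnegative sequence $\delta_n=o(\sqrt{\log n/n})$, there is a density $f$ on $[0,1]^d$ such that, for infinitely many $n$,*
$$\mathbf E\|g_n-f\|>C\,R_n(f,\Theta_n^{\rm var})+\delta_n .$$

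PROOF. Start with $i_0=1$ and $w_1=1/4$. Given $w_s$, choose a level $i_s>i_{s-1}$ and put
$$n_s=k^2d^{2i_s},\qquad t_s=\sqrt{w_sK_{i_s}\log d/n_s},\qquad\epsilon_s=t_s/(4w_s).$$
As $i_s\to\infty$, $t_s$ is of order $\sqrt{\log n_s/n_s}$. We may therefore take $i_s$ so large that $\epsilon_s\le1$ and
$$\delta_{n_s}+\sqrt{\frac{2^d\sum_{s'<s}K_{i_{s'}}}{n_s}}+\frac4{n_s}\le\frac{t_s}{s}.\tag{3}$$
Then set $w_{s+1}=\min(w_s/2,1/n_s)$. Finally let $w_0=1-\sum_{s\ge1}w_s$ and $\epsilon_0=0$. For assignments $\sigma_s$ of the levels $i_s$, define
$$f=\sum_{s\ge0}w_sf_{\sigma_s,\epsilon_s}.$$

Consider the parameter $\theta_{\sigma_s}\in\Theta^{\rm var}_{n_s}$. Each cube of level $i_s$ consists of two cells, each cube of a lower level consists of $2^d$ cells, and $f$ is constant on all these cells. The remaining mass is at most $2/n_s$, and contributes at most $4/n_s$ to the risk. By (2) and (3), for every choice of the assignments,
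$$\limsup_{s\to\infty}\frac{C\,R_{n_s}(f,\Theta^{\rm var}_{n_s})+\delta_{n_s}}{t_s}\le C\sqrt{\frac2{\log d}}\le\frac1{64}.$$

Now take the $\sigma_s$ independent and uniform. Let $p_s$ be the conditional probability, given all of them, that $\|g_{n_s}-f\|>t_s/16$. Lemma 3, applied conditionally on the other assignments, gives $\mathbf Ep_s\ge1/2$. Since $p_s\le1$, Fatou's lemma yields a realization with $\limsup p_s\ge1/2$. For the corresponding $f$,
$$\limsup_{s\to\infty}\ \mathbf E\|g_{n_s}-f\|/t_s\ge1/32.\qquad\square$$

## §5. Lower bounds for regular histograms

A regular histogram can also hide the directions in which it is cut, but all its cells share the same directions. This leads to part (ii) below. Part (i) is a constrained risk argument of the kind introduced by Brown and Low (1996).

**Theorem 3.** *(i) For all $d$, $C\ge1$ and $n\ge64C^2$, we have $D_n(C,\Theta_n^{\rm reg})\ge e^{-64C^2}/\sqrt n$.*

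*(ii) If $1\le C\le\sqrt{\log d}/1000$, $n\ge d$ and $s=\lfloor\log_2(\sqrt{\log d}/C)\rfloor$, then*
$$D_n(C,\Theta_n^{\rm reg})\ge\frac1{64}\sqrt{\frac{s\log d}{n}}.$$

PROOF. On $(0,1]^d$, let $f_0=1$ and, for nonempty $S$, let $f_S=1+\epsilon\prod_{j\in S}r_{(0,1]}(x_j)$. Unit widths have risk $0$ at $f_0$. By (2), widths $1/2$ on $S$ and $1$ elsewhere have risk at most $\sqrt{2^{\#S}/n}$ at $f_S$.

(i) Take $S=\{1\}$ and $\epsilon=8C/\sqrt n$, and let $B$ be the event $\|g_n-f_S\|\le\epsilon/2$. If $\mathbf P_{f_S}(B)<1/2$, the excess risk at $f_S$ is at least $\epsilon/4-C\sqrt{2/n}\ge1/(2\sqrt n)$. Otherwise, the Cauchy–Schwarz inequality gives $1/4\le(1+\epsilon^2)^n\,\mathbf P_{f_0}(B)$. On $B$ we have $\|g_n-f_0\|\ge\epsilon/2$, so the excess risk at $f_0$ is at least $Ce^{-64C^2}/\sqrt n$.

(ii) The $\binom ds\ge d^{s/2}$ densities $f_S$ with $\#S=s$ are at mutual distance $\epsilon$. Take $n\epsilon^2=s\log d/16$. Lemma 1, with $\delta=\epsilon/4$ and $\chi=\epsilon^2$, gives an $S$ at which the expected error is at least $\epsilon/8=\frac1{32}\sqrt{s\log d/n}$. Since $s\ge9$,
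$$C\sqrt{\frac{2^s}n}\le\sqrt{\frac{\log d}{1000\,n}}\le\frac1{64}\sqrt{\frac{s\log d}{n}}.\qquad\square$$

## §6. Nearby regular histograms

The next lemma is deterministic, and takes the place of a bound on the shatter coefficient. If a density $g_h$ is constant on the cells $A$ of the regular grid $h$, put
$$\kappa(h)=\sum_A\sqrt{g_h(A)}\ge1 .$$
One may think of $\kappa(h)^2$ as the effective number of cells. Since $1\le\kappa(h)\max_A\sqrt{g_h(A)}$, some cell has mass at least $\kappa(h)^{-2}$.

**Lemma 4.** *Let $\lambda\ge d$ exceed a suitable absolute constant. Let $g_h$, $h\in\mathcal S$, be finitely many such densities, with $\kappa(h)\le\lambda^2$ and $\|g_h-g_{h'}\|\le\lambda^{-49}$ for all $h,h'\in\mathcal S$. Then $\mathcal S$ has a partition into classes $\mathcal S_1,\mathcal S_2,\ldots$ with the following properties.*

*(a) If $h\in\mathcal S_i$, then $\log i\le c\log(2\kappa(h))\log(2d\kappa(h))$.*

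*(b) Each class has a family of at most $\lambda^8$ disjoint boxes $Q$, its cores. For every $h$ in the class, the cores lie in distinct cells $A_h(Q)$ of $h$, and*
$$|A_h(Q)\setminus Q|\le\lambda^{-23}|A_h(Q)|,\qquad g_h(Z)\le2\lambda^{-2},$$
*where $Z$ is the complement of the union of the cores.*

PROOF. Put $p=\lambda^{-8}$, $\gamma=p^2/4$ and $\eta=\lambda^{-49}/\gamma=4\lambda^{-33}$. A *$j$-face* is a face of a cell orthogonal to axis $j$. Call a face of $h$ *steep* if the masses of its two cells differ by at least $\gamma$. We begin with two facts.

*Fact 1. If $h$ has a steep $j$-face at $x_j=t$, then $\operatorname{dist}(t,h'_j\mathbf Z)\le\eta h_j$ for every $h'\in\mathcal S$.*

Let $\delta=\min(1,\operatorname{dist}(t,h_j'\mathbf Z)/h_j)$. In the slab $|x_j-t|<\delta h_j$, the function $g_{h'}$ does not depend on $x_j$. Pairing points of the two cells by reflection in the face gives $\|g_h-g_{h'}\|\ge\delta\gamma$. Hence $\delta\le\eta$.

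*Fact 2. Start in a cell of mass at least $q$, where $q\ge p$, and move in either direction parallel to an axis. One of the first $\lfloor2/q\rfloor$ faces crossed is steep.*

Otherwise $\lfloor2/q\rfloor+1$ cells would each have mass at least $q-2\gamma/q\ge q/2$, and the total mass would exceed $1$.

If two steep $j$-faces of $h$ are $zh_j$ apart, with $z\ge1$, Fact 1 provides an integer $z'\ge1$ such that $|zh_j-z'h_j'|\le2\eta h_j$. Thus
$$\frac{h_j'}{h_j}=\frac z{z'}(1+\vartheta),\qquad|\vartheta|\le2\eta.\tag{4}$$

*The ratios are nearly rational.* Let $h,h'\in\mathcal S$ satisfy $\kappa(h)^2,\kappa(h')^2\le K\le\lambda^4$. Apply Fact 2 on both sides of the heaviest cell of $h$, with $q=1/K$. We obtain (4) with $z\le4K$, so $h_j'\le5Kh_j$. By symmetry $h_j\le5Kh'_j$, and therefore $z'\le25K^2$.

*Few ratios differ from one.* Let $T=\{j:h_j'>e^{3\eta}h_j\}$. By (4) with $z=1$, no cell of $h$ has two steep $j$-faces when $j\in T$. Start with the heaviest cell of $h$. For each $j\in T$ in turn, add to each cell collected so far a neighbor across a $j$-face that is not steep. Before this step all collected cells have the same $j$-th index, so their number doubles. We end with $2^{\#T}$ cells of mass at least $1/K-d\gamma\ge1/(2K)$. Hence $\#T\le\log_2(2K)$. Exchanging $h$ and $h'$, we see that $|\log(h_j'/h_j)|>3\eta$ for at most $2\log_2(2K)$ indices $j$.

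*The classes.* Let $h^0$ minimize $\kappa$ on $\mathcal S$. Give each $h\in\mathcal S$ a label $(q_1,\ldots,q_d)$ as follows. If $|\log(h_j/h^0_j)|\le3\eta$, put $q_j=1$. Otherwise let $q_j$ be the fraction $z/z'$ found above for the pair $(h^0,h)$, with $K=\kappa(h)^2$. In both cases,
$$|\log(h_j/(q_jh_j^0))|\le3\eta.\tag{5}$$
A class consists of all $h$ with a given label. Number the classes in increasing order of their least value of $\kappa$. If $\kappa(h)^2\le K$, the label of $h$ is specified by a list of $\lfloor2\log_2(2K)\rfloor$ triples $(j,z,z')$, with repetitions allowed. There are at most $(100dK^3)^{2\log_2(2K)}$ such labels, and (a) follows.

*The cores.* Fix $\bar h$ in a class. By (5), every $h$ in the class has $|h_j-\bar h_j|\le7\eta\bar h_j$. Let $A$ be a cell of $\bar h$ of mass at least $p$; there are at most $\lambda^8$ of these. By Fact 2, a steep $j$-face lies within $2/p$ steps of both $j$-faces of $A$. By Fact 1, it is within $\eta\bar h_j$ of a multiple of $h_j$. Step back the same number of bins in the two grids, for each $j$. We find a cell of $h$ whose endpoints on axis $j$ are within $\zeta\bar h_j$ of those of $A$, where
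$$\zeta=15\eta/p=60\lambda^{-25}.$$

Let $Q$ be the open box obtained by moving each $j$-face of $A$ inward by $\zeta\bar h_j$. It does not depend on $h$. It lies in the cell just found, and fills at least a fraction $1-4d\zeta\ge1-\lambda^{-23}$ of it. In particular, different cores lie in different cells.

Finally, the cells of $\bar h$ of mass below $p$ have total mass at most $\sqrt p\,\kappa(\bar h)\le\lambda^{-2}$. Hence $g_h(Z)\le\lambda^{-2}+\lambda^{-23}+\lambda^{-49}\le2\lambda^{-2}$. □

## §7. The estimate

We need two more tools. The first is a penalized minimum distance rule in the spirit of Biau and Devroye (2005). As in Mahalanabis and Štefankovič (2008), each candidate is judged only on the comparisons in which it takes part.

**Lemma 5.** *Given densities $u_1,\ldots,u_M$ and $m$ observations from $f$, one can select an index $\hat\imath$ such that, for each $i$ and $t>0$,*
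$$\mathbf P\Big\{\|u_{\hat\imath}-u_i\|>2\|u_i-f\|+4\sqrt{(\log i)/m}+2t\Big\}\le4e^{-mt^2/2}.$$

PROOF. Let $\mu_m$ be the empirical measure. Put $s_{ij}=\operatorname{sign}(u_i-u_j)$, $\pi_j=2\sqrt{(\log j)/m}$ and
$$T_i=\max_j\Big(\Big|\int s_{ij}u_i-\int s_{ij}\,d\mu_m\Big|-\pi_j\Big).$$
Choose $\hat\imath$ to minimize $T_i+\pi_i$. Then
$$\|u_{\hat\imath}-u_i\|\le T_{\hat\imath}+\pi_i+T_i+\pi_{\hat\imath}\le2(T_i+\pi_i).$$
By Hoeffding's inequality,
$$\mathbf P\{T_i>\|u_i-f\|+t\}\le\sum_j2e^{-m(t+\pi_j)^2/2}\le2e^{-mt^2/2}\sum_jj^{-2}.\qquad\square$$

The second tool collects two estimates of a familiar type; compare Devroye and Lugosi (2001, Theorem 10.2) and Berend and Kontorovich (2013).

**Lemma 6.** *Let $N\le n$ and $g_h=f_{N,h}$. Then*
$$R_N(f,h)\le\frac{2n-N}{N}R_n(f,h),\qquad\mathbf E\kappa(h)\le1+4\sqrt N\,R_N(f,h).$$

PROOF. For fixed $x$, $S_n=n(f_{n,h}(x)-f(x))$ is a sum of $n$ i.i.d. variables, with mean $b$, say. By Jensen's inequality, both $\mathbf E|S_N+(n-N)b|$ and $n|b|$ are at most $\mathbf E|S_n|$. Thus $\mathbf E|S_N|\le(2-N/n)\mathbf E|S_n|$. Integration over $x$ gives the first claim.

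Let $B$ be the count of a cell with $\mu(A)\le1/2$. It has mean $y$, variance $v\ge y/2$, and fourth central moment at most $3v^2+v$. By Hölder's inequality,
$$\mathbf E|B-y|\ge\frac v{\sqrt{1+3v}}\ge\frac{\min(y,\sqrt y)}4\ge\frac{\mathbf E\sqrt B}4 .$$
Summed over these cells, the left side is at most $NR_N(f,h)$. At most one cell has been left out, and it adds at most $1$ to $\kappa(h)$. □

**Theorem 4.** *Let $\Lambda\ge n^2$, assume that $L:=7d\log\Lambda\le n^{1/100}$, and put $\Theta=[1/\Lambda,\Lambda]^d$. There is a regular histogram $\psi_n$, built from part of the sample and with data-based bin widths, such that for all densities $f$ on $\mathbf R^d$ and all $C\ge16$,*
$$\mathbf E\|\psi_n-f\|\le C\,R_n(f,\Theta)+c\sqrt{\frac{\log(2d)\,\log\big(2+C^{-2}\log(2d)\big)}{n}}+2n\,\mathbf P\{X_1\notin[-\Lambda,\Lambda]^d\}.$$

PROOF. The error never exceeds $2$, so we may assume that $n$ is larger than any given absolute constant. Put
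$$\lambda=n^{1/100},\qquad m=\lfloor n/400\rfloor,\qquad N=n-3m,\qquad r=16\sqrt{L/m}.$$
Then $2r\le\lambda/\sqrt n=\lambda^{-49}$. The first $N$ observations form the training sample, with empirical measure $\nu$ and histograms $g_h=f_{N,h}$. The others form three validation samples of size $m$. If a training point falls outside $[-\Lambda,\Lambda]^d$, choose the widths arbitrarily. This accounts for the last term, and we exclude that event from now on.

*A finite list.* As $h_j$ runs through $[1/\Lambda,\Lambda]$, the bin number of a training point changes at most $\Lambda^2+1$ times. (This count is from Lemma 1 of Devroye and Lugosi, 2004.) We can thus cut $[1/\Lambda,\Lambda]$ into at most $\Lambda^7$ intervals of length at most $\Lambda^{-5}$, on each of which all these bin numbers are constant. Take their midpoints, and let $\mathcal H$ be the product of the resulting sets over $j$. Then $\#\mathcal H\le e^L$.

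Fix a nonrandom $h\in\Theta$, and let $h^*\in\mathcal H$ represent it. The occupied cells of $h$ and $h^*$ have the same indices and counts. Their endpoints on axis $j$ differ by at most $2\Lambda^{-2}\min(h_j,h_j^*)$. Hence $\kappa(h^*)=\kappa(h)$ and $\|g_{h^*}-g_h\|\le8d\Lambda^{-2}\le1/n$. Write
$$\kappa=\kappa(h),\qquad J=\|g_{h^*}-f\|\le\|g_h-f\|+1/n .$$

*The rule.* It has three steps, with ties broken in a fixed order.

1. Apply Lemma 5 to $\{g_{h'}:h'\in\mathcal H\}$ with the first validation sample, and call the result $g$. Let
$$\mathcal S=\{h'\in\mathcal H:\ \kappa(h')\le\lambda^2,\ \|g_{h'}-g\|\le r\}.$$
If $\mathcal S$ is empty, put $\psi_n=g$. Otherwise partition $\mathcal S$ by Lemma 4.

2. Let $\mu_m$ be the empirical measure of the second validation sample. For each class $\mathcal S_i$, with its set $Z$, form the measure
$$\tilde\mu(B)=\nu(B\setminus Z)+\mu_m(B\cap Z).$$
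Let $u_i$ be the histogram of the class that minimizes
$$\Delta_{h'}=\max_s\Big|\int s\,g_{h'}-\int s\,d\tilde\mu\Big|,$$
where $s$ ranges over the signs of differences of two histograms of the class.

3. Apply Lemma 5 to $u_1,u_2,\ldots$ with the third validation sample. The result is $\psi_n$.

Step 2 reuses the training data on the cores. All histograms of the class share the same sampling noise there, and it cancels in the comparison.

*Two likely events.* By Lemma 5 with $t=2\sqrt{L/m}$, with probability at least $1-1/n$,
$$\|g-g_{h^*}\|\le2J+r/2.\tag{6}$$

Next we use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, each of the bounds $\mu-\nu\le\tau\sqrt\mu$ and $\nu-\mu\le\tau\sqrt\nu$ holds on the whole class with probability at least $1-\delta$, provided that $\tau\ge2\sqrt{\log(4\mathbb S(2N)/\delta)/N}$. For differences of two boxes, $\mathbb S(2N)\le(2N+1)^{4d}$, so $\tau=\lambda/\sqrt n$ is admissible with $\delta=1/(2n)$. Thus, with probability at least $1-1/n$, all such differences $D$ satisfy
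$$|\nu(D)-\mu(D)|\le\lambda\sqrt{\mu(D)/n}+\lambda^2/n.\tag{7}$$

Failure of (6) or (7) costs at most $4/n$. We condition on the training sample and the first validation sample, and assume that both hold.

*Case $h^*\notin\mathcal S$.* We always have $\|\psi_n-g\|\le r$, so (6) gives
$$\|\psi_n-f\|\le3J+3r/2.\tag{8}$$
If $\|g-g_{h^*}\|>r$, then $r<4J$ by (6). If $\kappa>\lambda^2$, then $3r/2\le\kappa/(\lambda\sqrt n)$. In either event,
$$\|\psi_n-f\|\le9J+\kappa/(\lambda\sqrt n).\tag{9}$$

*Case $h^*\in\mathcal S_i$.* Taking $s=\operatorname{sign}(u_i-g_{h^*})$ shows that $\|u_i-g_{h^*}\|\le2\Delta_{h^*}$. Every $s$ is constant on each core, so
$$\Delta_{h^*}\le\sum_Q|g_{h^*}(Q)-\nu(Q)|+J+\max_s\Big|\int_Zs\,d(\mu_m-\mu)\Big|.\tag{10}$$

Let $D_Q=A_{h^*}(Q)\setminus Q$. These sets are disjoint, and $\sum_Q\mu(D_Q)\le\lambda^{-23}+J$ by Lemma 4(b). Since $g_{h^*}$ and $\nu$ give the same mass to each cell, (7) and the Cauchy–Schwarz inequality yield
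$$\begin{aligned}\sum_Q|g_{h^*}(Q)-\nu(Q)|&=\sum_Q|g_{h^*}(D_Q)-\nu(D_Q)|\\&\le J+\sqrt{\frac{\lambda^{10}(\lambda^{-23}+J)}n}+\frac{\lambda^{10}}n\\&\le J+\frac J\lambda+\frac c{\sqrt n}.\end{aligned}$$
The last step uses $\sqrt{\lambda^{10}J/n}\le J/\lambda+\lambda^{11}/n$.

The maximum in (10) is over at most $e^{2L}$ functions, each bounded in absolute value by $1_Z$. Moreover $\mu(Z)\le2\lambda^{-2}+J$. By symmetrization, the maximal inequality for Rademacher sums and Jensen's inequality, its conditional mean is at most
$$2\sqrt{\frac{2\mu(Z)\log(2e^{2L})}{m}}\le c\sqrt{\frac{\lambda(2\lambda^{-2}+J)}{n}}\le\frac{cJ}\lambda+\frac c{\sqrt n}.$$

The conditional mean of $\|u_i-f\|$ is therefore at most $(5+c/\lambda)J+c/\sqrt n$. Integrate the tail bound of Lemma 5 for step 3, and use Lemma 4(a). The conditional mean of $\|\psi_n-f\|$ is then at most
$$\Big(15+\frac c\lambda\Big)J+c\sqrt{\frac{\log(2\kappa)\log(2d\kappa)}{n}}.\tag{11}$$

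*Conclusion.* Put $b=\log(2d)$ and $y=\sqrt b/C$. We have
$$\sqrt{\log(2\kappa)\log(2d\kappa)}\le\log(2\kappa)+\sqrt{b\log(2\kappa)},\qquad\log(2\kappa)\le\log(2+2y)+\frac{\kappa-1}y .$$
For any $\delta>0$, also
$$\sqrt{\frac{b(\kappa-1)}y}\le\frac{\delta C(\kappa-1)}2+\frac{\sqrt b}{2\delta},\qquad\log(2\kappa)\le\frac{\delta(\kappa-1)}2+c_\delta .$$
Together these give
$$\sqrt{\log(2\kappa)\log(2d\kappa)}\le\delta C(\kappa-1)+c_\delta\sqrt{b\log(2+b/C^2)}.$$

Insert this in (11), combine with (9), and take expectations. By Lemma 6, $\mathbf E(\kappa-1)/\sqrt n\le4R_N(f,h)$ and $R_N(f,h)\le1.02\,R_n(f,h)$. Apart from the term for points outside the cube, the expected error is thus at most
$$1.02\,\Big(15+\frac c\lambda+c\delta C\Big)R_n(f,h)+c_\delta\sqrt{\frac{b\log(2+b/C^2)}n}.$$
Choose $\delta$ with $c\delta=0.01$, and let $n$ be so large that $c/\lambda\le0.1$. The first coefficient is then at most $C$ for every $C\ge16$. Since $h\in\Theta$ was arbitrary, the proof is complete. □

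By (8), the same estimate also has expected error at most $3.1\,R_n(f,\Theta)+c\sqrt{L/n}$, plus the same term for points outside the cube. It therefore retains a guarantee of type (1).

## §8. The exact order

We can now match the lower bounds of §5.

**Theorem 5.** *Let $C\ge16$, $n\ge64C^2$ and $14d\log n\le n^{1/100}$. Then, with $c_C>0$ depending only on $C$,*
$$c_C\sqrt{V_d/n}\le D_n(C,\Theta_n^{\rm reg})\le c\sqrt{V_d/n}.$$
*If also $C\le\sqrt{\log d}/1000$, then $D_n(C,\Theta_n^{\rm reg})$ lies between two absolute constant multiples of*
$$\sqrt{\frac{\log d\,\cdot\,\log(C^{-2}\log d)}{n}}.$$

PROOF. For the upper bounds, use Theorem 4 with $\Lambda=n^2$. A histogram with some $h_j>n^2$ gives mass at most $n^{-2}$ to $[0,1]^d$. Its risk is at least $1$, so the required inequality is trivial for such $h$.

The second lower bound is Theorem 3(ii). It implies the first when $\log d\ge\max(10^6C^2,C^4)$. Theorem 3(i) covers the finitely many remaining dimensions. □

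The last result removes the factor $\log n$ from Theorem 4 of Devroye and Lugosi (2004), at the price of the factor $16$. Its remainder depends neither on the order nor on the size of the moment.

**Theorem 6.** *Let $\psi_n$ be the estimate of Theorem 4 with $\Lambda=n^{\log n}$. If $f$ has a finite $p$-th moment for some $p>0$, then for all $n\ge n_0(f)$,*
$$\mathbf E\|\psi_n-f\|\le16\inf_{h\in(0,\infty)^d}R_n(f,h)+c\sqrt{V_d/n}.$$

PROOF. Theorem 4 applies for large $n$, and its last term is $O(n\Lambda^{-p})=o(1/n)$. It remains to check that every $h\notin\Theta$ has risk at least $2/3$, which makes the inequality trivial for such $h$.

If some $h_j<1/\Lambda\le n^{-2}$, this holds for $n\ge n_0(f)$ by Lemma 3 of Devroye and Lugosi (2004). If some $h_j>\Lambda$, fix $M$ with $\mu([-M,M]^d)\ge3/4$. The histogram gives this cube mass at most $M/\Lambda$, so its error is at least $1$ for large $n$. □

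Two questions remain open. We do not know whether $16$ can be replaced by any number above $3$ in Theorems 5 and 6. Nor do we know the best remainder for particular bases such as $\phi_\ell(\rho)=\rho^{\ell-1}$, since the functions of Lemma 2 are far from monotone.

## §9. References

M. Aliakbarpour, E. Blais, and R. Rubinfeld, "Learning and testing junta distributions," in: *Conference on Learning Theory*, 2016.

Y. Baraud, "Tests and estimation strategies associated to some loss functions," *Probability Theory and Related Fields*, vol. 180, pp. 799–846, 2021.

D. Berend and A. Kontorovich, "A sharp estimate of the binomial mean absolute deviation with applications," *Statistics and Probability Letters*, vol. 83, pp. 1254–1259, 2013.

L. Beretta, "New statistical and computational results for learning junta distributions," arXiv:2505.05819, 2025.

G. Biau and L. Devroye, "Density estimation by the penalized combinatorial method," *Journal of Multivariate Analysis*, vol. 94, pp. 196–208, 2005.

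L. Birgé, "On estimating a density using Hellinger distance and some other strange facts," *Probability Theory and Related Fields*, vol. 71, pp. 271–291, 1986.

S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM: Probability and Statistics*, vol. 9, pp. 323–375, 2005.

O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," in: *Conference on Learning Theory*, 2019.

L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, vol. 24, pp. 2524–2535, 1996.

X. Chen, R. Jayaram, A. Levi, and E. Waingarten, "Learning and testing junta distributions with subcube conditioning," in: *Conference on Learning Theory*, 2021.

L. Devroye, "On arbitrarily slow rates of global convergence in density estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 62, pp. 475–483, 1983.

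L. Devroye and G. Lugosi, "Variable kernel estimates: on the impossibility of tuning the parameters," in: *High Dimensional Probability II*, Birkhäuser, Boston, 2000.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

L. Devroye and G. Lugosi, "Bin width selection in multivariate histograms by the combinatorial method," *Test*, vol. 13, pp. 129–145, 2004.

I. Diakonikolas, J. Li, and L. Schmidt, "Fast and sample near-optimal algorithms for learning multidimensional histograms," in: *Conference on Learning Theory*, 2018.

J. C. Duchi and M. J. Wainwright, "Distance-based and continuum Fano inequalities with applications to statistical estimation," arXiv:1311.2669, 2013.

S. Mahalanabis and D. Štefankovič, "Density estimation in linear time," in: *Conference on Learning Theory*, 2008.

H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, pp. 167–178, 1968.

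Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
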